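# The Best Worst-Case ROC Curve of a Large Forest with Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang's robust replacement rule compares a human decision maker with the worst-case ROC curve of an algorithm. We determine how high this curve can be when the algorithm is built from $T$ axis-aligned trees of depth $D$. We let $TD$ grow and assume that $2D/\log_2(TD)$ tends to infinity or to a non-integer above one. The answer then depends on the forest's shape only through

$$k=T\left\lfloor \frac{2D}{\log_2(TD)}\right\rfloor .$$

Take Gaussian classes with bounded means and a common, well-conditioned covariance, in any dimension. The best forest facing shifts of Euclidean length $\rho$ asymptotically matches the best logistic score facing all shifts whose $k$ largest coordinates have length at most $\rho$, provided that this score beats a coin. Otherwise no forest beats a coin in the limit. The bound allows any splits and any way of combining the leaves, and a sum of trees attains it. With $d$ independent, equally informative features, the largest budget at which a forest can replace a human who beats a coin is asymptotically $\min\{1,\sqrt{k/d}\}$ times that of a logistic score. This holds for both pointwise and average Wasserstein budgets.

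**Keywords:** Tree ensembles, worst-case ROC curve, Wasserstein distance, lower bounds, human-algorithm comparison.
**JEL Classification:** C12, C44, C45

## 1 Introduction

Two algorithms with the same accuracy on past cases can respond very differently to a small change in how cases are recorded. In the digit-recognition experiment of Kantchelian et al. (2016), boosted trees and random forests had competitive accuracy but were the easiest models to mislead. A hospital that wants to replace a doctor with a forest therefore needs to know whether better training can remove this weakness, or whether every forest of the given size shares it.

We build on the rule of Wang (n.d.), which extends that of Feng et al. (2025) to distribution shift. A doctor is replaced when there is strong evidence that one threshold of the algorithm does at least as well in both the false positive rate (FPR) and the true positive rate (TPR), under every shift allowed by a budget. A pointwise budget bounds the distance moved by each case, and an average budget bounds the mean distance. For logistic scores, Wang computes the worst-case receiver operating characteristic (ROC) curve exactly. For tree-based scores, the curve is approximated by a random search, which leaves open how good it can be.

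We answer this question asymptotically for Gaussian classes. We consider $T$ trees of depth $D$ and call $k=T\lfloor 2D/\log_2(TD)\rfloor$ their capacity. Throughout, $TD$ grows and the ratio inside the integer part tends to infinity or to a non-integer above one. The number of features is unrestricted.

Our first result limits every forest. Consider a shift of bounded length after which the data have suitably bounded densities. The shift can be carried out on only about $k$ coordinates of each case without any tree noticing the difference. The budget then pays only for those coordinates. Our second result is a converse. For sub-Gaussian data, a forest can reproduce a linear score while losing no more than the first result requires, as long as that loss is bounded.

For Gaussian classes with bounded means and a common, well-conditioned covariance, the two results meet. They give the best worst-case ROC curve under a pointwise budget whenever it lies above the diagonal. With $d\ge k$ independent, equally informative features, using a forest amounts to multiplying the budget by $\sqrt{d/k}$, and this is also true of the average budget. The integer part matters. At the leading order, extra depth is worth nothing until it reaches the next multiple of $\frac12\log_2(TD)$.

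The closest result on optimal robust error is that of Bhagoji et al. (2019), who solve the Gaussian problem when all classifiers are allowed. Our formula reduces to theirs when $k\ge d$, and we use their idea of moving the two means toward each other. The closest work on the size of robust trees is Moshkovitz et al. (2021). They study data separated in the maximum norm, show that a single tree may need size $2^{\Theta(d)}$, and obtain sizes free of $d$ under a linear margin. A recent preprint (arXiv:2612.41815) limits trees without any shift by counting the features they can use. The loss that we find remains even when a forest uses every feature and its ROC curve without shift is asymptotically optimal. Chen et al. (2019) and Andriushchenko and Hein (2019) give methods for training robust ensembles. We know of no earlier result that determines the best Euclidean robust error for a given number and depth of trees.

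The proofs borrow three tools: the $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016), subtractive dithering (Roberts, 1962), and Wasserstein duality (Blanchet and Murthy, 2019). Our depth bound is related to the problem of finding extrema by questions about one number at a time (Gao et al., 1993). We need the leading constant, so we give a direct argument.

Section 2 states the problem. Section 3 derives the best worst-case ROC curve, Section 4 treats critical budgets and the average budget, and Section 5 concludes. All proofs are in Appendix A.

## 2 The replacement decision with a tree-based score

### 2.1 Setup

A case consists of features $X\in\mathbb R^d$ and a label $Y\in\{0,1\}$, where $Y=1$ means that the patient is sick. The prevalence $p=P(Y=1)\in(0,1)$ is fixed, and $P^y$ is the distribution of $X$ given $Y=y$. A score $S$ and a threshold $c$ declare a case positive on the region $A=\{S>c\}$. Increasing transformations of $S$ give the same regions, so we allow real-valued scores and identify a logistic score with its linear index. All regions below are half-spaces or finite unions of boxes.

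A doctor has fixed rates $0<\alpha_H<\beta_H<1$, which the shift does not affect. A region dominates the doctor if its worst-case FPR is at most $\alpha_H$ and its worst-case TPR is at least $\beta_H$. We work with population rates, so the limits that we find cannot be removed by collecting more data.

### 2.2 Worst-case rates and critical budgets

Let $\mathbb B_\rho(x)$ be the closed Euclidean ball of radius $\rho$ around $x$. A pointwise budget $\rho$ allows each case to move within its ball, in a way that may depend on its label. The worst-case rates of $A$ are

$$\alpha_\rho(A)=P^0\{\mathbb B_\rho(X)\cap A\neq\emptyset\},\qquad \beta_\rho(A)=P^1\{\mathbb B_\rho(X)\subseteq A\},$$

and the worst-case ROC curve of $S$ is

$$\tilde g_\rho(\alpha;S)=\sup_c\{\beta_\rho(\{S>c\}):\alpha_\rho(\{S>c\})\le\alpha\}.$$

An average budget $\varepsilon$ allows all class distributions $Q^0,Q^1$ with

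$$pW_1(P^1,Q^1)+(1-p)W_1(P^0,Q^0)\le\varepsilon,$$

where $W_1$ is the Wasserstein distance with Euclidean cost. The worst-case rates are then the supremum of $Q^0(A)$ and the infimum of $Q^1(A)$. Both budgets are those of Wang (n.d.).

The critical budgets $\rho(A)$ and $\varepsilon(A)$ are the suprema of the pointwise and average budgets at which $A$ dominates the doctor. They are zero if there is no such budget. The next result restates Wasserstein duality so that the average budget can be studied through the pointwise rates.

**Proposition 1 (Critical average budget).** *If $X$ has a finite first moment, then*

$$\varepsilon(A)=\min\left\{(1-p)\int_0^\infty(\alpha_H-\alpha_r(A))_+\,dr,\ \ p\int_0^\infty(\beta_r(A)-\beta_H)_+\,dr\right\}.\tag{2.1}$$

### 2.3 Forests and their capacity

A tree of depth $D$ asks at most $D$ questions of the form "is $x_i>t$?". The feature $i$ and the real number $t$ may depend on earlier answers in that tree. The answers determine a leaf.

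**Definition 1 (Forest scores).** *The class $\mathcal F(T,D)$ consists of all functions of the leaves reached in some collection of $T$ trees of depth $D$.*

This class includes random forests, boosted trees, and any second-stage model fitted to their leaves. Put

$$\ell=\tfrac12\log_2(TD),\qquad k=T\lfloor D/\ell\rfloor .$$

**Assumption 1 (Shape of the forest).** *$TD\to\infty$, and $D/\ell$ tends to infinity or to a non-integer greater than one.*

All limits are taken along this sequence. The dimension and the distributions may vary along it, and $M\ge1$ denotes a fixed constant.

Let $\|v\|_{(k)}$ be the Euclidean length of the $k$ coordinates of $v$ that are largest in absolute value, with $\|v\|_{(k)}=\|v\|_2$ when $k\ge d$. Its dual norm,

$$\|w\|_*=\max\{w^\top v:\|v\|_{(k)}\le1\},$$

is the $k$-support norm. Write $\theta=\min\{1,k/d\}$. We use the following known facts (Argyriou et al., 2012; McDonald et al., 2016).

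**Proposition 2 (The dual norm).** *With the convention $0/0=0$,*

$$\|w\|_*^2=\min\Big\{\sum_i \frac{w_i^2}{\pi_i}:\ \pi\in[0,1]^d,\ \sum_i\pi_i\le k\Big\},\qquad \frac{\|w\|_1}{\sqrt k}\le\|w\|_*\le\frac{\|w\|_2}{\sqrt\theta}.\tag{2.2}$$

## 3 The best worst-case ROC curve of a forest

We first give a limit on all forests and a matching construction. Neither requires Gaussian or independent features. We then combine them.

### 3.1 Imitating a shift on few coordinates

In the first theorem, $X$ is a case before a shift and $Z$ is the same case afterwards.

**Theorem 1 (A shift can be imitated on $k$ coordinates).** *Suppose that Assumption 1 holds. Let $X$ and $Z$ be random vectors with $\|X-Z\|_2\le M$. Suppose that, for every $n$, any $n$ coordinates of $Z$ have a joint density bounded by $M^n$. For any $T$ trees of depth $D$, there is a set of coordinates $\Lambda=\Lambda(X,Z)$ such that:*

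*(i) the vector $X'$ that equals $Z$ on $\Lambda$ and $X$ elsewhere reaches the same leaf as $Z$ in every tree;*

*(ii) $\mathbb E(|\Lambda|-k)_+=o(k)$, with a bound that depends only on $T$, $D$ and $M$.*

All but $o(k)$ coordinates move by at most about $2^{-\ell}$, up to a logarithmic factor. Such a move matters only if the coordinate lies that close to a split on the path of $Z$. A tree needs about $\ell$ questions to bring a split that close to one coordinate, so it can do this for $\lfloor D/\ell\rfloor$ coordinates. Leftover questions in different trees cannot be pooled, because no tree sees the answers of another.

### 3.2 A forest that follows a linear score

**Theorem 2 (A matching construction).** *Suppose that Assumption 1 holds and that $\mathbb E\exp\{(u^\top X)^2/M^2\}\le2$ for every unit vector $u$. Let $w$ be a unit vector with $\|w\|_*\le M$. There is a sum $S$ of $T$ trees of depth $D$ such that $S(X)-w^\top X\to0$ in probability and*

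$$|S(z)-S(x)|\le(1+o(1))\,\|w\|_*\,\|z-x\|_2+o(1)\qquad\text{for all }x,z\in\mathbb R^d.\tag{3.1}$$

*The $o(1)$ terms do not depend on $x$ or $z$.*

The difficulty is that $w$ may involve many more than $k$ features. Rounding all of them coarsely creates jumps that a small shift can exploit, and dropping some of them loses information. We instead use continuous functions that are close to an average of several features but locally depend on only one.

**Example 1 (Two features for the price of one).** For a small $s>0$, let

$$G(x_1,x_2)=\min_{n\in\mathbb Z}\max\{x_1-ns,\ x_2+ns\}.$$

This function is 1-Lipschitz and lies within $s$ of $(x_1+x_2)/2$. Near almost every point, it equals either $x_1$ or $x_2$ plus a constant. By Lemma 2 in the Appendix, a tree can evaluate it on a bounded set to precision $2^{-\ell}$ with $(1+o(1))\ell$ questions. Reading both features to that precision would take about $2\ell$.

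Inequality (3.1) also bounds the lowest and highest scores near each case. For these forests, the replacement rule can therefore use conservative worst-case rates and needs no search.

### 3.3 Gaussian classes

**Assumption 2 (Gaussian classes).** *$P^y=N((2y-1)\mu,\Sigma)$, where $\|\mu\|_2\le M$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.*

Let $\Phi$ be the standard normal distribution function, and define

$$\Delta_k(\rho)=2\min\big\{\|\Sigma^{-1/2}(\mu-v)\|_2:\ \|v\|_{(k)}\le\rho\big\}.\tag{3.2}$$

**Theorem 3 (The best worst-case ROC curve).** *Suppose that Assumptions 1 and 2 hold, and fix $\rho>0$.*

*(i) For any $T$ trees of depth $D$, there is a distribution $Q$ within the pointwise budget $\rho$ with the following property. For each fixed $\alpha\in(0,1)$, every possibly randomized decision based on the leaves whose FPR under $Q$ is at most $\alpha$ has TPR under $Q$ at most $\Phi(\Phi^{-1}(\alpha)+\Delta_k(\rho))+o(1)$. The error is uniform over the trees and decisions.*

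*(ii) If $\Delta_k(\rho)>0$ along the sequence, then for each fixed $\alpha\in(0,1)$,*

$$\sup_{S\in\mathcal F(T,D)}\tilde g_\rho(\alpha;S)=\Phi\big(\Phi^{-1}(\alpha)+\Delta_k(\rho)\big)+o(1).\tag{3.3}$$

*One sequence of sums of trees attains (3.3) for all $\alpha$.*

When $\Delta_k(\rho)>0$, the leading term in (3.3) is the curve of the best logistic score against all moves $v$ with $\|v\|_{(k)}\le\rho$. The cost of using a forest is thus that only the $k$ largest coordinates of a shift count against the budget.

In particular, $\Delta_k(\rho)=0$ exactly when $\|\mu\|_{(k)}\le\rho$. Part (i) then shows that, eventually, no forest dominates a given doctor who beats a coin, however informative the remaining features are together. At the other extreme, if $\Sigma=I$ and $\mu$ has at most $k$ nonzero coordinates, then $\Delta_k=\Delta_d$ and the best forest asymptotically loses nothing relative to a logistic score.

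The distribution in part (i) does not depend on the leaf values or on the threshold. The bound therefore remains valid if the planner learns $Q$, refits the leaves and chooses a new threshold.

## 4 Critical budgets and an extension to average budgets

Let $\rho_{\rm for}$ and $\varepsilon_{\rm for}$ be the suprema of $\rho(A)$ and $\varepsilon(A)$ over the regions generated by $\mathcal F(T,D)$. Let $\rho_{\rm log}$ and $\varepsilon_{\rm log}$ be the suprema over half-spaces, which are the regions of logistic scores.

We say that the features are equally informative if $\Sigma=I$ and $|\mu_i|=\Delta/(2\sqrt d)$ for every $i$, with $\Delta>0$ fixed. In this case,

$$\Delta_k(\rho)=\big(\Delta-2\rho/\sqrt\theta\big)_+,\qquad \rho_{\rm log}=\tfrac12(\Delta-\Delta_H)_+,\tag{4.1}$$

where $\Delta_H=\Phi^{-1}(\beta_H)-\Phi^{-1}(\alpha_H)$ measures the doctor's skill.

**Theorem 4 (Critical budgets of forests).** *Suppose that Assumptions 1 and 2 hold, and fix a doctor with $0<\alpha_H<\beta_H<1$.*

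*(i) $\rho_{\rm for}\ge\sqrt\theta\,\rho_{\rm log}-o(1)$ and $\varepsilon_{\rm for}\ge\sqrt\theta\,\varepsilon_{\rm log}-o(1)$.*

*(ii) If the features are equally informative, then*

$$\rho_{\rm for}=\sqrt\theta\,\rho_{\rm log}+o(1),\qquad \varepsilon_{\rm for}=\sqrt\theta\,\varepsilon_{\rm log}+o(1).$$

Thus $\sqrt\theta$ is the largest share of the logistic critical budget that a forest can guarantee across these Gaussian models. With equally informative features and $\Delta_H<\Delta$, fix an average budget $0<\varepsilon<\varepsilon_{\rm log}$. To first order, replacement becomes possible when

$$T\left\lfloor\frac{2D}{\log_2(TD)}\right\rfloor\quad\text{exceeds}\quad d\left(\frac{\varepsilon}{\varepsilon_{\rm log}}\right)^2 .$$

Table 1 evaluates the share for several shapes. The first two rows differ in depth but have the same share. The next three ask the same total number of questions but have different shares.

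**Table 1: Critical budget of the best forest relative to the best logistic score.**

| Trees $T$ | Depth $D$ | $TD/(d\log_2 d)$ | Limit of $k/d$ | Limiting share |
|---|---|---|---|---|
| $d/4$ | $0.6\log_2 d$ | 0.15 | 1/4 | 0.50 |
| $d/4$ | $0.9\log_2 d$ | 0.225 | 1/4 | 0.50 |
| $d/3$ | $0.9\log_2 d$ | 0.3 | 1/3 | 0.58 |
| $d/4$ | $1.2\log_2 d$ | 0.3 | 1/2 | 0.71 |
| $1$ | $0.3\,d\log_2 d$ | 0.3 | 3/5 | 0.77 |
| $d$ | $0.6\log_2 d$ | 0.6 | 1 | 1.00 |

*Notes:* Limits from Theorem 4(ii) as $d\to\infty$, with $\Delta_H<\Delta$ and with $T$ and $D$ rounded to integers. The shares apply to both budgets.

In every row, Theorem 2 gives a forest whose ROC curve without shift tends to the optimal one. The differences between the rows would therefore not appear in an ordinary comparison of ROC curves.

## 5 Conclusion

For large forests and well-conditioned Gaussian classes, the number and depth of the trees limit the worst-case ROC curve through a single capacity $k$. No choice of splits or leaf values passes the limit, and an explicit sum of trees reaches it whenever it lies above the diagonal. The worst-case performance that Wang computes for logistic scores is thus available to forests when $k\ge d$, and in general not when $k/d$ stays bounded away from one.

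Our results are asymptotic, and the depth in the construction has a relative error of order $(\log\ell)/\sqrt\ell$, which vanishes slowly. They do not cover limits of $D/\ell$ that are integers or are below one. For average budgets, we prove a matching bound only with equally informative features. Finally, the optimal forest is built from $\mu$ and $\Sigma$, and we do not claim that standard training finds it.

## References

Andriushchenko, M. and Hein, M. (2019). Provably robust boosted decision stumps and trees against adversarial attacks. In *Advances in Neural Information Processing Systems*, volume 32.

Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. In *Advances in Neural Information Processing Systems*, volume 25.

*Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings.* Preprint, arXiv:2612.41815.

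Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. In *Advances in Neural Information Processing Systems*, volume 32.

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600.

Chen, H., Zhang, H., Boning, D., and Hsieh, C.-J. (2019). Robust decision trees against adversarial examples. In *International Conference on Machine Learning*.

Feng, K., Hong, H., Tang, K., and Wang, J. (2025). Statistical tests for replacing human decision makers with algorithms. *Management Science*, 71(11):9145–9170.

Gao, F., Guibas, L. J., Kirkpatrick, D. G., Laaser, W. T., and Saxe, J. (1993). Finding extrema with unary predicates. *Algorithmica*, 9:591–600.

Kantchelian, A., Tygar, J. D., and Joseph, A. D. (2016). Evasion and hardening of tree ensemble classifiers. In *International Conference on Machine Learning*.

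McDonald, A. M., Pontil, M., and Stamos, D. (2016). New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17(155):1–38.

Moshkovitz, M., Yang, Y.-Y., and Chaudhuri, K. (2021). Connecting interpretability and robustness in decision trees through separation. In *International Conference on Machine Learning*.

Roberts, L. G. (1962). Picture coding using pseudo-random noise. *IRE Transactions on Information Theory*, 8(2):145–154.

Wang, D. (n.d.). Robust replacement of human decision makers under distribution shift. Manuscript, University of California, Riverside.

## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 1.* If $A$ or its complement is empty, both sides of (2.1) are zero. Otherwise we use Lemma 1 of Wang (n.d.), which follows from Blanchet and Murthy (2019). It states that, for a nonempty Borel set $A$, a distribution $\nu$ with a finite first moment, and $\delta>0$,

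$$\sup_{W_1(\nu',\nu)\le\delta}\nu'(A)=\inf_{\lambda\ge0}\Big\{\lambda\delta+\int(1-\lambda\operatorname{dist}(x,A))_+\,d\nu(x)\Big\}.$$

The worst-case FPR is this value for $\nu=P^0$ and $\delta=\varepsilon/(1-p)$. The objective is continuous and tends to infinity with $\lambda$, so the infimum is attained. It equals one at $\lambda=0$, and at $\lambda=1/r$ it equals $r^{-1}\{\delta+\int_0^r\alpha_u(A)\,du\}$. Hence the worst-case FPR is at most $\alpha_H$ if and only if

$$\delta\le\int_0^r(\alpha_H-\alpha_u(A))\,du\quad\text{for some }r>0.$$

Since $\alpha_u(A)$ increases to one, the maximum of the right side over $r\ge0$ is the first integral in (2.1). The same argument for the complement of $A$ under $P^1$ gives the second. ∎

*Proof of Proposition 2.* Let $\Pi$ be the compact convex set of vectors $\pi$ in (2.2). Then $\|v\|_{(k)}^2=\max_{\pi\in\Pi}\sum_i\pi_iv_i^2$. By the minimax theorem,

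$$\|w\|_*^2=\sup_v\{2w^\top v-\|v\|_{(k)}^2\}=\min_{\pi\in\Pi}\sup_v\sum_i(2w_iv_i-\pi_iv_i^2)=\min_{\pi\in\Pi}\sum_i\frac{w_i^2}{\pi_i}.$$

The choice $\pi_i=\theta$ gives the upper bound. The choice $v_i=\operatorname{sign}(w_i)/\sqrt k$ in the definition of $\|w\|_*$ gives the lower bound. ∎

### A.2 Proofs for Section 3

Assumption 1 has two consequences. First, eventually $D>\ell$, and since $TD=4^\ell$,

$$T\le k,\qquad \frac{4^\ell}{2\ell}\le k\le\frac{4^\ell}{\ell}.\tag{A.1}$$

Second, for every sequence $\lambda\to1$,

$$T\lfloor\lambda D/\ell\rfloor=(1+o(1))k.\tag{A.2}$$

If $D/\ell\to\infty$, rounding is negligible. If $D/\ell$ tends to a non-integer, the two integer parts eventually coincide.

**Imitating a shift.**

*Proof of Theorem 1.* Put $i$ in $\Lambda$ if, in some tree, the path of $Z$ contains a question about feature $i$ that $X$ and $Z$ answer differently. The vector $X'$ answers every question on these paths as $Z$ does, which proves (i).

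*Step 1: large and small moves.* Let $\eta=\ell2^{-\ell}$. By (A.1), at most $M^2/\eta^2\le2M^2k/\ell$ coordinates have $|X_i-Z_i|>\eta$.

Let $K_j$ be the number of features $i$ for which the path of $Z$ in tree $j$ contains a question "$x_i>t$" with $|Z_i-t|\le\eta$. If $i\in\Lambda$, some such $t$ lies between $X_i$ and $Z_i$. So $i$ either is one of the large moves or is counted by some $K_j$. Therefore

$$|\Lambda|\le\frac{2M^2k}{\ell}+\sum_{j=1}^TK_j.\tag{A.3}$$

*Step 2: one tree.* A tree has at most $2^D$ paths. Each path contains at most $\binom Dn$ sets of $n$ questions about distinct features. For a fixed such set, the probability that all $n$ coordinates of $Z$ lie within $\eta$ of the corresponding splits is at most $(2M\eta)^n$. For $n\ge D/\ell$, we have $\binom Dn\le(eD/n)^n\le(e\ell)^n$. A union bound gives

$$\mathbb P(K_j\ge n)\le2^D(2eM\ell\eta)^n=2^{D-n\ell'},\qquad \ell'=\ell-\log_2(2eM\ell^2).$$

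Eventually $1\le\ell'\le\ell$, and $\ell'/\ell\to1$. Let $n_0=\lfloor(D+\sqrt\ell)/\ell'\rfloor$. Every integer $n>n_0$ exceeds $D/\ell$, and $(n_0+1)\ell'>D+\sqrt\ell$. Thus

$$\mathbb E(K_j-n_0)_+=\sum_{n>n_0}\mathbb P(K_j\ge n)\le2^{1-\sqrt\ell}.$$

*Step 3: the forest.* By (A.3),

$$\mathbb E(|\Lambda|-k)_+\le\frac{2M^2k}{\ell}+(Tn_0-k)_++T\,2^{1-\sqrt\ell}.$$

Since $(D+\sqrt\ell)/\ell'=(1+o(1))D/\ell$, (A.2) gives $Tn_0=(1+o(1))k$. Together with $T\le k$, this shows that the right side is $o(k)$. ∎

**The construction.** Fix an integer $b\ge1$ and $s\in(0,1]$. For $x\in\mathbb R^b$, write $\bar x$ for the mean of its coordinates. For each integer $j$, define

$$G_j(x)=\min\Big\{\max_i(x_i-sn_i):\ n\in\mathbb Z^b,\ \sum_in_i=j-1\Big\}.$$

We have $G_j(x)\le t$ exactly when there are integers $n_i\ge(x_i-t)/s$ with sum $j-1$. Hence

$$G_j(x)>t\iff N(t;x)\ge j,\qquad\text{where }N(t;x)=\sum_{i=1}^b\Big\lceil\frac{x_i-t}{s}\Big\rceil .\tag{A.4}$$

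In particular, $G_j(x)$ is a jump point of $N(\cdot\,;x)$ and belongs to $x_i+s\mathbb Z$ for some $i$.

**Lemma 1 (Approximate averages).** *For $1\le m\le b$, let $F=(G_1+\dots+G_m)/m$. Then $F$ is $m^{-1/2}$-Lipschitz in the Euclidean norm. The error $R(x)=F(x)-\bar x$ satisfies $|R|\le s$ and has period $bs$ in each coordinate.*

*Proof.* We have $N(\bar x-s;x)\ge b$ and $N(\bar x+s;x)<0$. By (A.4), $\bar x-s<G_j(x)\le\bar x+s$ for $1\le j\le b$, so $|R|\le s$.

Next, $N(t-s;x)=N(t;x)+b$, which gives $G_{j+b}=G_j-s$. Adding $bs$ to one coordinate also raises $N$ by $b$, so it raises each $G_j$ by $s$. It raises $\bar x$ by $s$ as well, which proves periodicity.

Each $G_j$ is 1-Lipschitz in the maximum norm by its definition. It therefore suffices to bound the gradient of $F$ almost everywhere. Suppose that no two coordinates of $x$ differ by a multiple of $s$. All jumps of $N(\cdot\,;x)$ then have size one, so

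$$G_1(x)>\dots>G_b(x)>G_{b+1}(x)=G_1(x)-s.$$

The first $b$ values lie less than $s$ apart, so they belong to $b$ different progressions $x_i+s\mathbb Z$. By continuity, each $G_j$ equals its own coordinate plus a constant near $x$. The gradient of $F$ is thus the average of $m$ distinct coordinate vectors, and its length is $m^{-1/2}$. ∎

**Lemma 2 (Depth needed for one function).** *For fixed $b$, $s$ and $1\le j\le b$, there is a tree of depth $\ell+O(\sqrt\ell\log\ell)$ whose output is within $2^{-\ell}$ of $G_j(x)$ for every $x\in[-2\ell,2\ell]^b$.*

*Proof.* For given $t$, each term of $N(t;x)$ takes $O(\ell)$ values on the cube, and binary search finds it with $O(\log\ell)$ questions. By (A.4), we can test whether $G_j(x)>t$ with $O(\log\ell)$ questions. Using $O(\log\ell)$ such tests, find an interval $(a,a']$ of length at most $s$ that contains $G_j(x)$.

Let $h=\lceil\sqrt\ell\rceil$, and declare all $b$ coordinates active. Repeat the following round until the interval has length at most $2^{-\ell}$.

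1. Choose an active coordinate $i$. Find $n=\lceil(x_i-a)/s\rceil-1$, so that $y=x_i-sn$ is the unique point of $x_i+s\mathbb Z$ in $(a,a+s]$.
2. Divide $(a,a']$ into $2^h$ equal half-open parts. With $h$ questions about $x_i$, select the part that contains $y$, or the last part if $y>a'$.
3. With two tests, check whether $G_j(x)$ lies in the selected part. If it does, replace the interval by that part. If not, make $i$ inactive.

The interval always contains $G_j(x)$. For a coordinate with $G_j(x)\in x_i+s\mathbb Z$, we have $y=G_j(x)$, so this coordinate stays active. Hence at most $b-1$ rounds fail to shrink the interval, and $\lceil\ell/h\rceil$ successful rounds suffice. Output the final right endpoint. On every input in the cube, the number of questions is at most

$$O(\log^2\ell)+(\lceil\ell/h\rceil+b-1)\{h+O(\log\ell)\}=\ell+O(\sqrt\ell\log\ell).\qquad∎$$

*Proof of Theorem 2.* Fix $\gamma\in(0,1/2)$, and set $b=\lceil2M^2/\gamma^3\rceil$ and $s=\gamma/\sqrt b$. Implied constants may depend on $\gamma$ and $M$.

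*Step 1: rounding the weights.* By (2.2), $\|w\|_1\le M\sqrt k$. Discard the features with $|w_i|<\gamma^2/(M\sqrt k)$. Their squared weights sum to at most $\gamma^2$, and at most $M^2k/\gamma^2$ features remain.

Round each remaining $|w_i|$ down to a power of $1-\gamma$, keeping its sign. The resulting vector $w'$, which is zero on the discarded features, takes $O(\ell)$ values. It satisfies $|w_i'|\le|w_i|$ and $\|w-w'\|_2\le2\gamma$.

*Step 2: forming blocks.* Let $\pi$ attain the minimum in (2.2). For each remaining feature, $\pi_i>0$, and we put $m_i=\lceil(1-\gamma)b\pi_i\rceil\in\{1,\dots,b\}$. Then

$$\sum_i\frac{m_i}b\le(1-\gamma)k+\frac{M^2k}{\gamma^2b}\le(1-\gamma/2)k.$$

Group the features with the same pair $(w_i',m_i)$ into blocks of size $b$. There are $O(\ell)$ pairs, so $O(\ell)$ features are left over. Make each of these a block of size one with $m=1$.

For a block $B$, let $w'_B$ and $m_B$ be its common values. Let $F_B$ and $R_B$ be the functions of Lemma 1 for size $|B|$ and $m=m_B$. The number of functions $G_j$ used in all blocks is

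$$\sum_Bm_B\le(1-\gamma/2)k+O(\ell).\tag{A.5}$$

*Step 3: a continuous score.* Draw independent vectors $U_B$, uniform on $[0,|B|s)^{|B|}$, and define

$$S^\circ(x)=\sum_B|B|\,w'_B\big\{F_B(x_B+U_B)-\bar U_B-\mathbb E R_B(U_B)\big\}.$$

The blocks are disjoint. By Lemma 1 and the Cauchy–Schwarz inequality, the squared Lipschitz constant of $S^\circ$ is at most

$$\sum_B\frac{|B|^2(w_B')^2}{m_B}\le\sum_i\frac{w_i^2}{(1-\gamma)\pi_i}=\frac{\|w\|_*^2}{1-\gamma}.\tag{A.6}$$

Here we used $m_B/|B|\ge(1-\gamma)\pi_i$ for $i\in B$, which also holds for blocks of size one. Moreover,

$$S^\circ(x)-w'^\top x=\sum_B|B|\,w_B'\{R_B(x_B+U_B)-\mathbb ER_B(U_B)\}.$$

For every fixed $x$, the terms are independent, and they have mean zero by periodicity. The second moment of the sum is at most $s^2\sum_B|B|^2(w_B')^2\le bs^2=\gamma^2$. By Fubini's theorem, we can fix values of the $U_B$ such that $\mathbb E\{S^\circ(X)-w'^\top X\}^2\le\gamma^2$. The moment assumption gives $\mathbb E(u^\top X)^2\le M^2$ for unit $u$, so

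$$\big[\mathbb E\{S^\circ(X)-w^\top X\}^2\big]^{1/2}\le(1+2M)\gamma.\tag{A.7}$$

*Step 4: the trees.* Let $[x]$ be $x$ with each coordinate clipped to $[-\ell,\ell]$. A question about $[x]_i$ plus a constant is either trivial or a question about $x_i$. For large $\ell$, Lemma 2 therefore evaluates each $G_j([x]_B+U_B)$ within $2^{-\ell}$ using $(1+o(1))\ell$ questions.

One tree can perform several such evaluations in succession and output their weighted sum. By (A.2), $T$ trees of depth $D$ can perform $(1-o(1))k$ evaluations, which eventually exceeds (A.5). We obtain a sum of trees $S$ with

$$\sup_x|S(x)-S^\circ([x])|\le\|w'\|_1\,2^{-\ell}\le M/\sqrt\ell,$$

where the last step uses (A.1). Clipping does not increase distances, so (A.6) yields

$$|S(z)-S(x)|\le(1-\gamma)^{-1/2}\|w\|_*\|z-x\|_2+2M/\sqrt\ell .$$

The probability that one of the $O(k)$ features used is clipped is $O(k\,e^{-\ell^2/M^2})$, which tends to zero by (A.1). Outside this event, $S^\circ([X])=S^\circ(X)$, whose error is bounded in (A.7).

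These statements hold eventually for each fixed $\gamma$. Letting $\gamma$ tend to zero sufficiently slowly proves the theorem. ∎

**Gaussian classes.**

*Proof of Theorem 3.* Let $v$ attain the minimum in (3.2). Comparison with the feasible point $0$ gives $\|v\|_2\le M+M^2$.

*Part (i).* Fix $\gamma>0$, and let $Z=X-(2Y-1)v/(1+\gamma)$. Every principal submatrix of $\Sigma$ has eigenvalues at least $1/M$. Given $Y$, any $n$ coordinates of $Z$ therefore have a density bounded by $M^{n/2}$. Theorem 1 applies in each class, with a larger constant. By Markov's inequality, $|\Lambda|\le(1+\gamma)k$ with probability $1-o(1)$. On this event,

$$\|X'-X\|_2^2=\frac{\sum_{i\in\Lambda}v_i^2}{(1+\gamma)^2}\le\frac{\max\{1,|\Lambda|/k\}\,\|v\|_{(k)}^2}{(1+\gamma)^2}\le\rho^2.$$

Move $X$ to $X'$ on this event and leave it in place otherwise. This is a measurable function of $(X,Y)$, and it defines a distribution $Q$ within the budget.

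In each class, the moved case reaches the same leaves as $Z$ with probability $1-o(1)$. A decision with FPR at most $\alpha$ under $Q$ therefore gives a test based on $Z$ of size at most $\alpha+o(1)$, whose power is within $o(1)$ of the decision's TPR. The class distributions of $Z$ are $N(\pm\{\mu-v/(1+\gamma)\},\Sigma)$, at Mahalanobis distance at most $\Delta_k(\rho)+O(\gamma)$. The Neyman–Pearson lemma bounds the TPR by

$$\Phi\big(\Phi^{-1}(\alpha)+\Delta_k(\rho)+O(\gamma)\big)+o(1).$$

Letting $\gamma$ tend to zero sufficiently slowly proves (i).

*Part (ii).* Part (i) gives the upper bound in (3.3). For the reverse inequality, let $w$ be the unit vector in the direction of $\Sigma^{-1}(\mu-v)$, which is nonzero because $\Delta_k(\rho)>0$. The first-order condition for (3.2) says that $v$ maximizes $w^\top v'$ over $\|v'\|_{(k)}\le\rho$. Hence $w^\top v=\rho\|w\|_*$. With $\sigma_w^2=w^\top\Sigma w\in[1/M,M]$, this gives

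$$w^\top\mu-\rho\|w\|_*=w^\top(\mu-v)=\sigma_w\Delta_k(\rho)/2>0.\tag{A.8}$$

In particular, $\|w\|_*\le M/\rho$. Under Assumption 2, $X$ satisfies the moment condition of Theorem 2 with a larger constant. That theorem gives a sum of trees $S$ such that, in both classes,

$$\sup_{z\in\mathbb B_\rho(X)}|S(z)-w^\top X|\le\rho\|w\|_*+o_p(1).$$

Fix $\alpha'\in(0,\alpha)$, and take $c=-\sigma_w\{\Phi^{-1}(\alpha')+\Delta_k(\rho)/2\}$. Since $w^\top X$ is $N(\pm w^\top\mu,\sigma_w^2)$, the last display and (A.8) give

$$\alpha_\rho(\{S>c\})\le\alpha'+o(1),\qquad\beta_\rho(\{S>c\})\ge\Phi\big(\Phi^{-1}(\alpha')+\Delta_k(\rho)\big)-o(1).$$

The threshold is eventually feasible at level $\alpha$. Letting $\alpha'$ increase to $\alpha$ proves (3.3). The score does not depend on $\alpha$. ∎

### A.3 Proofs for Section 4

*Proof of (4.1).* Write $\mu=(\Delta/2)w$, so that $|w_i|=d^{-1/2}$ and $\|w\|_{(k)}=\sqrt\theta$. For feasible $v$, (2.2) gives

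$$\|\mu-v\|_2\ge w^\top(\mu-v)\ge\Delta/2-\rho/\sqrt\theta.$$

The feasible point $v=\min\{\Delta/2,\rho/\sqrt\theta\}\,w$ attains the positive part of this bound. A half-space $H$ with unit normal $\tilde w$ satisfies

$$\Phi^{-1}(\beta_u(H))-\Phi^{-1}(\alpha_u(H))=2\tilde w^\top\mu-2u\le\Delta-2u,\tag{A.9}$$

with equality for $\tilde w=w$. Its threshold can be chosen so that $\alpha_u(H)=\alpha_H$, which gives the value of $\rho_{\rm log}$. ∎

*Proof of Theorem 4.* By passing to subsequences, we may assume that $\theta\to\theta_0\in[0,1]$. Only regions with $P^0(A)\le\alpha_H$ and $P^1(A)\ge\beta_H$ can have a positive critical budget.

If a half-space $H=\{w^\top x>c\}$ with unit $w$ satisfies these two inequalities, then $c$ is bounded by Assumption 2. There is thus a constant $C$ such that $\alpha_C(H)>\alpha_H$ and $\beta_C(H)<\beta_H$ for all such $H$. In particular, $\rho_{\rm log}$ and $\varepsilon_{\rm log}$ are bounded.

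*Part (i).* The claim is now immediate if $\theta_0=0$. Otherwise fix $0<\sigma<\sqrt{\theta_0}$, and take any sequence of half-spaces $H$ as above. By (2.2), $\|w\|_*\le\theta^{-1/2}$. Let $S$ be the score of Theorem 2, and let $A=\{S>c\}$. By (3.1),

$$\sup_{z\in\mathbb B_{\sigma u}(X)}|S(z)-w^\top X|\le u+o_p(1),$$

with a remainder that does not depend on $u\ge0$. The density of $w^\top X$ is bounded in each class. Hence, uniformly in $u$,

$$\alpha_{\sigma u}(A)\le\alpha_u(H)+o(1),\qquad\beta_{\sigma u}(A)\ge\beta_u(H)-o(1).$$

Substituting $r=\sigma u$ in (2.1) and integrating over $u\in[0,C]$ gives $\varepsilon(A)\ge\sigma\varepsilon(H)-o(1)$.

On $[0,C]$, the slopes of $\alpha_u(H)$ and $-\beta_u(H)$ are bounded away from zero. Fix $\gamma>0$. If $u=\rho(H)-\gamma\ge0$, then $H$ dominates the doctor at budget $u$ with a margin bounded away from zero, so $A$ eventually dominates at budget $\sigma u$. Thus $\rho(A)\ge\sigma\rho(H)-o(1)$.

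Choosing $H$ nearly optimal for each budget and letting $\sigma$ increase to $\sqrt{\theta_0}$ proves (i).

*Part (ii).* It remains to prove the upper bounds. Fix $\sigma>\sqrt{\theta_0}$, write $\mu=(\Delta/2)w$, and let $\nu_t=N(tw,I)$. Let $A$ be a forest region with $P^0(A)\le\alpha_H$ and $P^1(A)\ge\beta_H$. All errors below are uniform in $A$.

For $0\le u\le\Delta$, apply Theorem 1 with $Z=X+uw$ in the healthy class and $Z=X-uw$ in the sick class. Then $\|X'-X\|_2=u\sqrt{|\Lambda|/d}$. Since $|\Lambda|\le d$ and $\mathbb E(|\Lambda|-k)_+=o(k)$, this distance is at most $\sigma u$ with probability $1-o(1)$. Therefore, uniformly in $u\in[0,\Delta]$,

$$\alpha_{\sigma u}(A)\ge\nu_{u-\Delta/2}(A)-o(1),\qquad\beta_{\sigma u}(A)\le\nu_{\Delta/2-u}(A)+o(1).\tag{A.10}$$

Put $a=(\alpha_H+\beta_H)/2$. By continuity, $\nu_{t_0}(A)=a$ for some $t_0\in(-\Delta/2,\Delta/2)$. Let $H=\{w^\top x>c\}$ satisfy $\nu_{t_0}(H)=a$. The Neyman–Pearson lemma gives

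$$\nu_t(A)\ge\nu_t(H)\quad\text{for }t\le t_0,\qquad \nu_t(A)\le\nu_t(H)\quad\text{for }t\ge t_0.$$

Also, $\nu_{u-\Delta/2}(H)=\alpha_u(H)$ and $\nu_{\Delta/2-u}(H)=\beta_u(H)$. Use (A.10) until the shifted mean reaches $t_0w$, and use monotonicity in $u$ after that. For all $u\ge0$, we obtain

$$\alpha_{\sigma u}(A)\ge\min\{\alpha_u(H),a\}-o(1),\qquad\beta_{\sigma u}(A)\le\max\{\beta_u(H),a\}+o(1).\tag{A.11}$$

Because $\alpha_H<a<\beta_H$, both integrands for $A$ in (2.1) eventually vanish for $r\ge\sigma\Delta$. At $r=\sigma u$ with $u\le\Delta$, (A.11) bounds each of them by the corresponding integrand for $H$ at $u$, plus $o(1)$. Hence

$$\varepsilon(A)\le\sigma\varepsilon(H)+o(1)\le\sigma\varepsilon_{\rm log}+o(1).$$

Finally, suppose that $A$ dominates the doctor at the pointwise budget $\sigma u$. Then (A.11) gives $\alpha_u(H)\le\alpha_H+o(1)$ and $\beta_u(H)\ge\beta_H-o(1)$. By (A.9), $\Delta-2u\ge\Delta_H-o(1)$, so $\rho(A)\le\sigma\rho_{\rm log}+o(1)$.

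Taking suprema over $A$ and letting $\sigma$ decrease to $\sqrt{\theta_0}$ completes the proof. ∎
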